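# MINIMAX GRAPH-TO-SEQUENCE DISTILLATION FROM AN ORDER-BLIND TEACHER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user–item graph records which items each user chose, while a sequential recommender must predict which item comes next. A graph-based teacher is therefore asked to teach an order that it has never seen. We determine how much it can teach when users follow an arbitrary stationary Markov chain on $M$ items. Suppose that the student has $n$ ordered transitions and the graph has $N$ other users, constant fractions of whom have two and three interactions. Up to logarithmic factors, the minimax prediction error is

$$\min\Big\{1,\ \frac{M}{\sqrt{n+M\min\{n,\sqrt N\}}}\Big\}.$$

The graph thus reduces the ordered data needed for error $\varepsilon$ from $M^2/\varepsilon^2$ to about $M/\varepsilon^2$. About $M^2/\varepsilon^4$ users are necessary and sufficient for this reduction. No low-rank, reversibility, mixing, or genericity assumption is needed. The main step shows that the chains approximately consistent with any graph law form a set of nearly linear metric dimension. We also prove that a tabular student that matches the teacher's output distribution cannot improve on the sequential-only rate.

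## 1 INTRODUCTION

Sequential recommendation draws on two summaries of user behavior. Sequential models learn from ordered transitions. Graph-based models learn from the matrix $\mathbf R$ of interaction counts, which is available even when timestamps are missing or withheld.

FROGS (Anonymous, 2027) connects the two by distilling a teacher built on $\mathbf R$ into a sequential student. In its analysis, the teacher multiplies the student's sample size by an effective neighborhood size $\kappa$, at the price of a bias. That analysis treats the teacher as a noisy, smoothed estimate of the student's own target. It does not model the loss of order in forming $\mathbf R$.

This loss appears severe. About half of the roughly $M^2$ parameters of a Markov chain describe whether users tend to move from $i$ to $j$ or from $j$ to $i$. Negating all of them leaves the law of $\mathbf R$ unchanged. One might therefore expect the graph to supply only the symmetric half of the model and to save a constant factor.

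This raises our question: *how many ordered transitions is an order-blind graph worth?* We show that it can be worth a factor of $M$, uniformly over all chains.

**Our contributions.** We determine the minimax error in the joint parameters $(M,N,n)$ up to a factor $\log^{5/4}(3n)$. The upper bound follows from a structural theorem: approximate knowledge of unordered pairs and triples leaves only about $M$ degrees of freedom. It is attained by **T**eacher-**O**utlined **A**dmissible **D**ynamics **S**election (TOADS), in which the teacher specifies a set of chains and the student chooses among them. The lower bound holds for histories of every length. Together they give a distillability criterion that is necessary as well as sufficient, up to logarithms. Finally, we show that output matching with a tabular student misses the gain.

## 2 RELATED WORK

**Markov Chains from Unordered Observations.** Rabbat et al. (2008) model co-occurrence data as shuffled Markov paths and fit them by EM. The closest structural result is due to Pemmasani (2026). Building on the theory of principal minors (Loewy, 1986; Chatterjee et al., 2025), that work shows that the stationary occupation law determines an irreducible chain up to time reversal and reversals of certain blocks. The classification concerns exact equality of laws, and its discrete-time form uses all path lengths. Our Theorem 2 uses only lengths two and three, tolerates error in the laws, and is uniform over all chains. The first of our two lower-bound families is an instance of Pemmasani's block reversals.

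**Markov Estimation with Side Information.** Hao et al. (2018) and Wolfer & Kontorovich (2019) give minimax bounds for ordered data. Chen & Ma (2026) add independent stationary states, which are users with one interaction in our terms. With three or more states, even infinitely many such users leave their minimax log-loss rate unchanged. In our setting, users with two interactions also fail to improve the rate, and adding users with three changes its dependence on $M$.

**Statistical and Combinatorial Tools.** We use selection by pairwise tests under a local entropy bound (Le Cam, 1973; Birgé, 1983), with Scheffé tests (Devroye & Lugosi, 2001). The lower bounds use the hypercube method of Assouad (1983) and the decomposition of Hoeffding (1948). Han & Niles-Weed (2024) prove length-free $\chi^2$ bounds for shuffled independent samples, in the spirit of our Lemma 6. Counting objects by short fingerprints follows Kleitman & Winston (1982). The quadratic form in our proof is the three-term relation of Arnold (1969) and Orlik & Terao (1994), which suggested that the dimension should be about $M$.

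## 3 TOADS

We first state the problem and then describe the teacher and the student.

There are $M\ge3$ items. Behavior follows an unknown transition matrix $P$ with an unknown stationary law $\pi$. The *flow* $F_{ij}=\pi_iP_{ij}$ ranges over the set $\mathcal F$ of distributions on $[M]^2$ with equal marginals. We observe two independent data sets.

- **Graph data.** Each user $u\in[N]$ independently generates a stationary path with a prescribed number $\ell_u\ge1$ of interactions. We see only the counts $R_{ui}$ of visits by $u$ to each item $i$.
- **Sequential data.** We see $n\ge1$ independent ordered pairs drawn from $F$.

As in FROGS, error is the average $\ell_1$ distance between next-item distributions:

$$\mathcal E(\hat P)=\mathbb E\sum_i\pi_i\|\hat P_{i\cdot}-P_{i\cdot}\|_1,\qquad \mathcal E^*=\inf_{\hat P}\sup_{F\in\mathcal F}\mathcal E(\hat P).$$

All $\ell_1$ norms are entrywise. A set is *$r$-separated* if its pairwise distances exceed $r$. We write $\Lambda=\log(3n)$.

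### 3.1 Order Ambiguity

Write $F=S+A$ with $S$ symmetric and $A$ antisymmetric. A path of two items, listed in uniformly random order, has law $S$. Let $T$ be the corresponding law for three items. Time reversal replaces $A$ by $-A$ and preserves both laws. For a flow $F^0$ with laws $S^0,T^0$, define the *admissible set*

$$\mathcal C(F^0,\eta)=\{F\in\mathcal F:\ \|S-S^0\|_1+\|T-T^0\|_1\le\eta\}.$$

This set can have constant diameter even when $\eta=0$.

### 3.2 Selection Rule

Both modules use the following rule, given finitely many candidate distributions and an empirical distribution $\hat Q$. For each pair of distinct candidates $G,G'$, fix one of the two, and let $E$ be the set on which it exceeds the other. Say that $G$ *beats* $G'$ if

$$|G(E)-\hat Q(E)|\le|G'(E)-\hat Q(E)|.$$

The *score* of a candidate is its largest $\ell_1$ distance to a candidate that beats it, or zero if there is none. The rule returns a candidate of minimum score.

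### 3.3 Graph-based Teacher Module

Let $N_-$ be the smaller of the numbers of users with $\ell_u=2$ and with $\ell_u=3$. Pairing these users and listing their items in random order gives $N_-$ samples from $S\otimes T$. The teacher takes a maximal $(1/n)$-separated subset of $\mathcal F$ and applies the selection rule to the associated product laws. It returns a flow $F^0$ with the selected law, together with the tolerance

$$\eta=34\varepsilon_G,\qquad \varepsilon_G=7/n+M\sqrt{\Lambda/N_-}.$$

### 3.4 Sequential Student Module

Let $\varepsilon_S=C_2\Lambda(\sqrt\eta+\sqrt{M/n})$ for a large universal constant $C_2$. The student applies the selection rule to a maximal $\varepsilon_S$-separated subset of $\mathcal C(F^0,\eta)$, using its $n$ ordered pairs. It normalizes the rows of the selected flow to obtain $\hat P$, filling zero rows arbitrarily. If $n<M$, $N_-=0$, $\eta>1$, or $\varepsilon_S\ge M/\sqrt n$, it uses the empirical flow instead.

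## 4 THEORETICAL ANALYSIS

**Notation.** Let $N_+=\sum_u1/\min\{\ell_u,M\}$, so that $N_+\le N$. The letters $c,C$ denote positive universal constants that may change between lines, and $M^2/0=\infty$.

Let $n_{ij}$ count the ordered pairs $(i,j)$, and let $n_i=\sum_jn_{ij}$. An *output-matching* predictor has the form

$$\hat P_{ij}=(1-\alpha_i)\,n_{ij}/n_i+\alpha_i\hat P^G_{ij}.$$

The weights $\alpha_i\in[0,1]$ and the teacher's stochastic matrix $\hat P^G$ are arbitrary functions of $\mathbf R$ and $(n_i)_i$, with $\alpha_i=1$ when $n_i=0$. This class contains the minimizer, over stochastic matrices, of cross-entropy plus weighted penalties $\mathrm{KL}(\hat P^G_{i\cdot}\|\hat P_{i\cdot})$.

**Assumptions.** We assume only the sampling model of Section 3. The chain may be sparse, periodic, or reducible, and item popularities may be arbitrarily small.

**Theorem 1 (Prediction error bounds).** *For all $M\ge3$, $n\ge1$, $N\ge0$, and all history lengths:*

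*(a) For every chain, TOADS satisfies*

$$\mathcal E(\hat P)\le C\min\Big\{1,\ \frac M{\sqrt n},\ \Lambda\sqrt{\frac Mn}+\Lambda^{5/4}\Big(\frac{M^2}{N_-}\Big)^{1/4}\Big\}.\tag{1}$$

*(b) The minimax error satisfies*

$$\mathcal E^*\ge c\min\Big\{1,\ \frac M{\sqrt n},\ \sqrt{\frac Mn}+\Big(\frac{M^2}{N_+}\Big)^{1/4}\Big\}.\tag{2}$$

*If every $\ell_u\le2$, then $\mathcal E^*\ge c\min\{1,M/\sqrt n\}$. Every graph-only predictor has worst-case error at least $1/8$.*

*(c) Every output-matching predictor has worst-case error at least $c\min\{1,M/\sqrt n\}$.*

**Theorem 2 (Dimension of the admissible set).** *There is a universal constant $C_1\ge1$ with the following property. Let $F^0\in\mathcal F$, $\eta\in(0,1]$, $L=\lceil\log_2(M/\eta)\rceil$, and $r\ge5\cdot10^4L\sqrt\eta$. For every $F^*\in\mathcal C(F^0,\eta)$, every $r$-separated subset of*

$$\{F\in\mathcal C(F^0,\eta):\|F-F^*\|_1\le2r\}$$

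*has at most $\exp(C_1ML^2)$ elements.*

**Corollary 1 (Distillability criterion).** *Suppose that $N_-\ge\gamma N$ for some $\gamma\in(0,1]$. Set*

$$\kappa^*=1+M\min\{1,\sqrt N/n\},\qquad \rho=\min\{1,M/\sqrt{n\kappa^*}\}.$$

*Then $c\rho\le\mathcal E^*\le C\gamma^{-1/4}\Lambda^{5/4}\rho$. In particular, the graph gives at most a constant-factor gain when $N\le n^2/M^2$, and $\kappa^*$ reaches its maximum $M+1$ at $N=n^2$.*

**Corollary 2 (Sample complexity).** *For $\varepsilon$ below a universal constant, error $\varepsilon$ is attainable when*

$$n\ge CM\varepsilon^{-2}\log^2(M/\varepsilon),\qquad N_-\ge CM^2\varepsilon^{-4}\log^5(M/\varepsilon).$$

*Conversely, $\mathcal E^*\le\varepsilon$ requires $n\ge cM/\varepsilon^2$. It also requires either $n\ge cM^2/\varepsilon^2$ or $N_+\ge cM^2/\varepsilon^4$.*

**Corollary 3 (Long histories).** *If every user has at least $\ell$ interactions and $N\le\min\{\ell,M\}\,n^2/M^2$, then $\mathcal E^*\ge c\min\{1,M/\sqrt n\}$.*

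Theorem 1 separates the teacher's accuracy from its usefulness. Its own predictions have constant worst-case error, and averaging them with the student's counts does not improve the rate. Its value lies in Theorem 2, which reduces the dimension of the student's search from order $M^2$ to about $M$.

In Corollary 1, $\kappa^*$ plays the role of the multiplier $\kappa$ in FROGS, but it is determined by $(M,N,n)$ and comes with no bias term. Corollary 3 shows that, in the worst case, long unordered histories are less useful per user than short ones.

## 5 CONCLUSIONS

Up to logarithmic factors, an order-blind graph of $N$ users with short histories is worth $M\min\{n,\sqrt N\}$ additional ordered transitions. A student obtains this gain by choosing among the chains that approximately reproduce the teacher's graph law.

The result has several limitations. First, all users share one stationary first-order chain. Second, the graph must bring additional users, since a graph computed from sequences that the learner already holds cannot lower the minimax error. Third, the upper bound uses histories of lengths two and three. For graphs with only long histories, we prove the lower bound but no matching upper bound. Fourth, TOADS searches exponentially many candidates, and we give neither an efficient implementation nor experiments. Finally, Theorem 1(c) concerns a tabular student with a frozen teacher, so it does not rule out gains for neural students on structured data.

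## A NOTATION SUMMARY

| Notation | Description |
|---|---|
| $M,N,n$ | Numbers of items, graph users, and ordered pairs |
| $N_-,N_+$ | Effective graph sizes in the upper and lower bounds |
| $F,S,A$ | Flow and its symmetric and antisymmetric parts |
| $T$ | Law of a shuffled path of three items |
| $F^0,\mu$ | Teacher's flow and its marginal |
| $B,q(B)$ | Rescaled antisymmetric part and its triple form |
| $\lVert\cdot\rVert_\mu$ | Mean absolute value with indices drawn independently from $\mu$ |

## B PROOFS FOR THEORETICAL ANALYSIS

### B.1 Preliminary Lemmas

For a matrix $G$ and a vector $a$ with $\|G_{i\cdot}\|_1\le a_i$ for all $i$, define, with $0/0=0$,

$$\Gamma(G,a)_{ijk}=\frac{G_{ij}G_{ik}}{a_i}+\frac{G_{ji}G_{jk}}{a_j}+\frac{G_{ki}G_{kj}}{a_k}.$$

Both $(S,\pi)$ and $(A,\pi)$ qualify, because $|A_{ij}|\le S_{ij}$ and $S$ has row sums $\pi$.

**Lemma 1 (Law of an unordered triple).** *We have $3T=\Gamma(S,\pi)-\Gamma(A,\pi)$ and*

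$$\|\Gamma(G,a)-\Gamma(G',a')\|_1\le6\|G-G'\|_1+3\|a-a'\|_1.\tag{3}$$

*Consequently, $\|T-T'\|_1\le6\|F-F'\|_1$.*

*Proof.* The two orderings of $(i,j,k)$ with $i$ in the middle contribute

$$\frac{F_{ji}F_{ik}+F_{ki}F_{ij}}{\pi_i}=\frac{2(S_{ij}S_{ik}-A_{ij}A_{ik})}{\pi_i}.$$

Averaging over all six orderings gives the identity.

For vectors $v,v'$ and scalars $b\ge b'$ with $\|v\|_1\le b$ and $\|v'\|_1\le b'$,

$$\Big\|\frac{v\otimes v}{b}-\frac{v'\otimes v'}{b'}\Big\|_1\le\frac{\|v\|_1+\|v'\|_1}{b}\|v-v'\|_1+\|v'\|_1^2\Big(\frac1{b'}-\frac1b\Big)\le2\|v-v'\|_1+(b-b').$$

The final bound is immediate if $b'=0$. Summing over rows and over the three terms proves (3). The last claim follows because the distances between the two versions of $S$, $A$, and $\pi$ are each at most $\|F-F'\|_1$. □

Let $\mu$ be the marginal of $F^0$. For $F\in\mathcal C(F^0,\eta)$ and indices in the support of $\mu$, define

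$$B^F_{ij}=\frac{A_{ij}}{\max\{\pi_i,\mu_i\}\max\{\pi_j,\mu_j\}},\qquad q(B)_{ijk}=B_{ij}B_{jk}+B_{jk}B_{ki}+B_{ki}B_{ij}.$$

Write $B^0=B^{F^0}$.

**Lemma 2 (Reduction to a common marginal).** *For $F,F'\in\mathcal C(F^0,\eta)$, the matrix $B^F$ is antisymmetric, $|B^F_{ij}|\le1/\mu_i$, and*

$$\|q(B^F)-q(B^0)\|_\mu\le18\eta,\qquad\big|\|B^F-B^{F'}\|_\mu-\|F-F'\|_1\big|\le4\eta.$$

*Proof.* Antisymmetry is clear, and the entry bound follows from $|A_{ij}|\le\pi_j$.

Set $t_i=\min\{1,\mu_i/\pi_i\}$, with $t_i=1$ if $\pi_i=0$, and let $\tilde A_{ij}=t_it_jA_{ij}$. This matrix equals $\mu_i\mu_jB^F_{ij}$ on the support of $\mu$ and vanishes elsewhere. Also $\|\tilde A_{i\cdot}\|_1\le\mu_i$, and

$$\|\tilde A-A\|_1\le2\sum_i(1-t_i)\pi_i=\|\pi-\mu\|_1\le\|S-S^0\|_1\le\eta.$$

Thus $\|F-(S^0+\tilde A)\|_1\le2\eta$, which gives the comparison of distances.

By Lemma 1, $\|\Gamma(\tilde A,\mu)-\Gamma(A,\pi)\|_1\le9\eta$ and

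$$\|\Gamma(A,\pi)-\Gamma(A^0,\mu)\|_1\le3\|T-T^0\|_1+9\|S-S^0\|_1\le9\eta.$$

The bound on $q$ follows because $\Gamma(\tilde A,\mu)_{ijk}=-\mu_i\mu_j\mu_k\,q(B^F)_{ijk}$, and likewise for $A^0$. □

For an antisymmetric matrix $B$, write $(x,y,z)=(B_{ij},B_{jk},B_{ki})$. We say that $k$ *anchors* $(i,j)$ in $B$ if

$$\max\{|x|,|x+y|,|x+z|\}\le2|y+z|.$$

The indices need not be distinct. The next lemma shows that anchors are easy to find and that they let us solve stably for $x$ given $y$, $z$, and $q$.

**Lemma 3 (Anchors).** *Let $B,B'$ be antisymmetric.*

*(i) Fix $i$, and draw $j,k_1,\dots,k_m$ independently from $\mu$. The probability that no $k_t$ anchors $(i,j)$ in $B$ is at most $2/(m+1)$.*

*(ii) Let $\omega=|B_{ij}-B'_{ij}|$, and suppose that $|B_{ij}|\ge|B'_{ij}|$. If $k$ anchors $(i,j)$ in $B$, and $|B_{ik}-B'_{ik}|$ and $|B_{jk}-B'_{jk}|$ are at most $\omega/32$, then*

$$|q(B)_{ijk}-q(B')_{ijk}|\ge\omega^2/8.$$

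*Proof.* (i) Suppose that $B_{ij}=x$ and $B_{ik}=-z$ are both nonnegative or both negative. Then

$$|x|+|z|=|x-z|\le|x+y|+|y+z|.$$

If $|y+z|\ge|x+y|$, this shows that $k$ anchors $(i,j)$. Otherwise $j$ anchors $(i,k)$, because exchanging $j$ and $k$ replaces $(x,y,z)$ by $(-z,-y,-x)$.

Call one of the $m+1$ draws, with value $v$, *exposed* if none of the other draws anchors $(i,v)$. By the preceding argument, at most one draw of each sign is exposed. Exchangeability gives the bound.

(ii) Let $s=|y+z|$ and $d=\omega/32$. Then $\omega\le2|x|\le4s$. Write

$$p(x,y,z)=xy+yz+zx=(x+y)(x+z)-x^2.$$

The anchor condition gives $|p(x,y,z)-p(x,y',z')|\le4ds+d^2$. Also $p(x,y',z')-p(x',y',z')=(x-x')(y'+z')$. Hence

$$|p(x,y,z)-p(x',y',z')|\ge\omega(s-2d)-4ds-d^2=\frac78\omega s-\frac{65}{1024}\omega^2\ge\frac{\omega^2}8.\qquad\square$$

**Lemma 4 (Selection under local entropy).** *Apply the selection rule to $s$ independent samples from $Q$. Suppose that a candidate $G^*$ satisfies $\|G^*-Q\|_1\le\varepsilon$. Suppose also that, for every integer $k\ge1$, at most $e^{Dk}$ candidates lie within $2^k\varepsilon$ of $G^*$. If $s\varepsilon^2\ge D\ge1$, then with probability at least $1-e^{-D}$ the output is within $17\varepsilon$ of $Q$.*

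*Proof.* Suppose that a candidate at distance $d\ge4\varepsilon$ beats $G^*$. The two differ by $d/2$ on their test set $E$, so

$$|\hat Q(E)-Q(E)|\ge d/4-\varepsilon/2\ge d/8.$$

By Hoeffding's inequality this has probability at most $2e^{-sd^2/32}$. Summing over the shells $2^k\varepsilon<d\le2^{k+1}\varepsilon$, the score of $G^*$ exceeds $16\varepsilon$ with probability at most

$$\sum_{k\ge4}2\exp\big(D(k+1)-4^kD/32\big)\le\frac{2e^{-3D}}{1-e^{-D}}\le e^{-D}.$$

Of any two candidates, one beats the other, so their distance is at most the larger score. The distance from the output to $G^*$ is therefore at most the score of $G^*$. □

**Lemma 5 (Hypercube bound).** *Let the flows $F^\sigma$, $\sigma\in\{\pm1\}^d$, have a common marginal and satisfy $\|F^\sigma-F^{\sigma'}\|_1\ge\varepsilon\,d_H(\sigma,\sigma')/d$, where $d_H$ is Hamming distance. Let $\mathbb P_\sigma$ be the law of the data, and let $\sigma$ be uniform. If $\mathbb E_\sigma\mathrm{KL}(\mathbb P_\sigma\|\mathbb Q)\le d/8$ for some law $\mathbb Q$, then every predictor has worst-case error at least $\varepsilon/8$.*

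*Proof.* Let $F^{\hat\sigma}$ be a member of the family nearest to $(\pi_i\hat P_{ij})_{ij}$, and let $p_g=\mathbb P(\hat\sigma_g\ne\sigma_g)$. With $H$ the binary entropy, the inequalities of Fano and Pinsker give

$$d/8\ge I(\sigma;\text{data})\ge\sum_g(\log2-H(p_g))\ge2\sum_g(1/2-p_g)^2.$$

Thus the average of the $p_g$ is at least $1/4$. The claim follows because $\|F^{\hat\sigma}-F^\sigma\|_1$ is at most twice the loss of $\hat P$. □

**Lemma 6 (Information in one unordered history).** *Let $a$ be an antisymmetric $K\times K$ matrix with zero row sums and $|a_{ij}|\le1$. Put $\lambda=\|a\|_{\mathrm{op}}/K\le1$. For $0\le\varepsilon\le1/120$, let $Q_\varepsilon$ be the law of the counts of $\ell$ interactions under $P_{ij}=(1+\varepsilon a_{ij})/K$, started uniformly. Then*

$$\mathrm{KL}(Q_\varepsilon\|Q_0)\le C\varepsilon^4(\lambda^2+1/\ell).$$

*Proof.* Take $L^2$ norms under independent uniform $X_1,\dots,X_\ell$. The likelihood ratio of the ordered path is

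$$Z=\sum_{E\subseteq[\ell-1]}\varepsilon^{|E|}a_E,\qquad a_E=\prod_{t\in E}a(X_t,X_{t+1}).$$

Let $\Pi$ be the orthogonal projection that averages over permutations of positions. The likelihood ratio of the counts is $\Pi Z$, so the divergence is at most $\|\Pi Z-1\|_2^2$.

Fix a nonempty $E$ with $b$ edges in $r$ maximal runs. The runs occupy a set $J$ of $b+r$ positions, consisting of $2r$ endpoints and $b-r$ interior positions. If $b=r$, exchanging the two positions of one run negates $a_E$, so $\Pi a_E=0$. We may therefore assume $b>r$, and hence $b\ge2$.

Let $a_E=\sum_{U\subseteq J}f_U$ be the Hoeffding decomposition. Each $f_U$ depends only on $X_U$ and has mean zero in each of these variables. Moreover, $\|f_U\|_2\le\|\mathbb E[a_E\mid X_U]\|_2$. If $U$ omits an endpoint, this conditional expectation vanishes, because $a$ has zero row and column sums.

Otherwise the conditional expectation is a product of factors $K^{1-g}(a^g)(X_t,X_{t+g})$, one for each pair of consecutive retained positions in a run. Here $a^g$ is the matrix power. For fixed $X_t$, such a factor has $L^2$ norm at most $\lambda^{g-1}$ in $X_{t+g}$. Integrating the square from right to left gives $\|f_U\|_2\le\lambda^{|J|-|U|}$.

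A permuted copy of $f_U$ is orthogonal to $f_U$ unless the permutation preserves $U$. With $\zeta=\sqrt{|J|/\ell}\le\min\{1,\sqrt{2b/\ell}\}$, it follows that

$$\|\Pi f_U\|_2^2=\langle f_U,\Pi f_U\rangle\le\binom{\ell}{|U|}^{-1}\|f_U\|_2^2\le\zeta^{2|U|}\|f_U\|_2^2.$$

Summing over $U$ and using $b-r\ge1$,

$$\|\Pi a_E\|_2\le\zeta^{2r}(\lambda+\zeta)^{b-r}\le(2b/\ell)^r\,4^b\,(\lambda+\ell^{-1/2}).$$

The starts and lengths of the runs determine $E$, so at most $2^b\ell^r/r!$ sets have given $(b,r)$. Therefore

$$\|\Pi Z-1\|_2\le(\lambda+\ell^{-1/2})\sum_{b\ge2}(8e^2\varepsilon)^b\le7200\,\varepsilon^2(\lambda+\ell^{-1/2}).\qquad\square$$

### B.2 Proof of Theorem 2

Fix an $r$-separated set as in the statement. Let $\mathcal B$ be its image under $F\mapsto B^F$, and let $B^*=B^{F^*}$. By Lemma 2, the map is injective on this set, $\mathcal B$ is $(r/2)$-separated in $\|\cdot\|_\mu$, and each member lies within $3r$ of $B^*$. We will assign distinct short sketches to at least half of $\mathcal B$.

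All indices below lie in the support of $\mu$. Set

$$\theta=\frac{r}{10^4L}\ge5\sqrt\eta\ge5\eta,\qquad w_i=1+\frac1{M\mu_i}.$$

Then $\sum_i\mu_iw_i\le2$ and $1/w_i\le M\mu_i$. Also $|B_{ij}|\le Mw_i$ for every $B\in\mathcal B\cup\{B^*\}$.

**Step 1: sketches.** For each *level* $m\in\{1,2,4,\dots,2^{L-1}\}$, draw a list $\mathcal K_m$ of $m$ independent items from $\mu$. For each level $m$, each entry $k$ of $\mathcal K_m$, and each item $i$, the sketch of $B$ records a nearest integer to

$$\frac{B_{ik}-B^*_{ik}}{\theta mw_i}.$$

This integer is nonzero only if $m\le2|B_{ik}-B^*_{ik}|/(\theta w_i)$. The levels not exceeding a number $x$ sum to at most $2x$. Hence the expected number of nonzero entries is at most

$$\sum_{i,k}\mu_k\frac{4|B_{ik}-B^*_{ik}|}{\theta w_i}\le\frac{4M\|B-B^*\|_\mu}{\theta}\le12\cdot10^4ML.\tag{4}$$

**Step 2: defects.** Let $e_B=|q(B)-q(B^0)|$ entrywise. Let $I_{B,m}(i,j)$ be the indicator that no entry of $\mathcal K_m$ anchors $(i,j)$ in $B$. Define

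$$\psi_B(i,j)=\sum_m\Big[64\theta mw_i\,I_{B,m}(i,j)+\frac1{4\theta m}\sum_{k\in\mathcal K_m}e_B(i,j,k)\Big].$$

Lemma 3(i), applied for each $i$, and Lemma 2 give

$$\mathbb E\|\psi_B\|_\mu\le L\Big(256\theta+\frac{18\eta}{4\theta}\Big)\le257L\theta.\tag{5}$$

**Step 3: equal sketches.** Suppose that $B,B'\in\mathcal B$ have the same sketch. We claim that, whenever $w_i\ge w_j$,

$$\omega:=|B_{ij}-B'_{ij}|\le32\theta w_i+\psi_B(i,j)+\psi_{B'}(i,j).\tag{6}$$

We may assume that $\omega\ge32\theta w_i$ and, by symmetry, that $|B_{ij}|\ge|B'_{ij}|$. Choose the power of two $m$ with

$$32\theta mw_i\le\omega<64\theta mw_i.$$

Since $\omega\le2Mw_i$, we have $m\le M/(16\theta)<2^L$, so $m$ is a level. Equality of the sketches and $w_j\le w_i$ imply that, for every $k\in\mathcal K_m$,

$$\max\{|B_{ik}-B'_{ik}|,\ |B_{jk}-B'_{jk}|\}\le\theta mw_i\le\omega/32.$$

If no such $k$ anchors $(i,j)$ in $B$, then $\omega\le\psi_B(i,j)$. Otherwise Lemma 3(ii) gives $\omega^2\le8(e_B+e_{B'})(i,j,k)$ for an anchor $k\in\mathcal K_m$. Dividing by $\omega\ge32\theta m$ proves (6).

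Sum (6) with weights $\mu_i\mu_j$ over the pairs with $w_i\ge w_j$. Since $|B_{ij}-B'_{ij}|$ is symmetric in $i$ and $j$, doubling gives

$$\|B-B'\|_\mu\le128\theta+2\|\psi_B\|_\mu+2\|\psi_{B'}\|_\mu.\tag{7}$$

**Step 4: counting.** Call $B$ *good* if $\|\psi_B\|_\mu\le1028L\theta$ and its sketch has at most $\nu=48\cdot10^4ML$ nonzero entries. By (4), (5), and Markov's inequality, each $B$ is good with probability at least $1/2$. Fix lists for which at least half of $\mathcal B$ is good.

By (7), two good matrices with the same sketch are within $4240L\theta<r/2$ of each other. Good matrices therefore have distinct sketches.

A sketch has at most $M2^L\le4^L$ positions. Its entries have absolute value at most $2M/\theta+1/2\le2^L$. The sketch of a good matrix is specified by $\nu$ position–value pairs, so

$$|\mathcal B|\le2\,(4^L\cdot2^{L+2})^{\nu}\le\exp(C_1ML^2).\qquad\square$$

### B.3 Proof of Theorem 1

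**Part (a): TOADS.** Let $\hat P$ be obtained by normalizing the rows of a distribution $\hat F$ with row sums $\hat\pi$. Then

$$\sum_i\pi_i\|\hat P_{i\cdot}-P_{i\cdot}\|_1\le\|\pi-\hat\pi\|_1+\|\hat F-F\|_1\le2\|\hat F-F\|_1.$$

The empirical flow satisfies $\mathbb E\|\hat F-F\|_1\le\sum_{ij}\sqrt{F_{ij}/n}\le M/\sqrt n$, and the loss never exceeds $2$. By the definition of $\varepsilon_S$,

$$\varepsilon_S\le C\Big[\Lambda\sqrt{M/n}+\Lambda^{5/4}(M^2/N_-)^{1/4}\Big].\tag{8}$$

Whenever TOADS uses the empirical flow, the right side of (8) is at least $\min\{1,M/\sqrt n\}$, so (1) holds. We may now assume that $n\ge M$, $N_-\ge1$, $\eta\le1$, and $\varepsilon_S<M/\sqrt n$.

By the volume bound for packings of a unit ball, the teacher has at most $(3n)^{M^2}$ candidates. By Lemma 1, one of them is within $7/n$ of $S\otimes T$. Apply Lemma 4 with $D=M^2\Lambda$ and $\varepsilon=\varepsilon_G$. With probability at least $1-1/n$,

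$$\|S\otimes T-S^0\otimes T^0\|_1\le17\varepsilon_G.$$

Taking marginals then gives $F\in\mathcal C:=\mathcal C(F^0,\eta)$. Condition on such an $F^0$. The ordered sample is independent of it.

Since $\eta\ge1/n$ and $M\le n$, we have $L\le3\Lambda$. Take $C_2\ge\max\{15\cdot10^4,3\sqrt{C_1}\}$ and $D=9C_1M\Lambda^2$. Then $n\varepsilon_S^2\ge D$, and Theorem 2 applies for every $r\ge\varepsilon_S$. In particular, each ball of radius $2r$ in $\mathcal C$ is covered by at most $e^D$ balls of radius $r$ centered in $\mathcal C$.

By iteration, a ball of radius $2^k\varepsilon_S$ is covered by at most $e^{D(k-1)}$ balls of radius $2\varepsilon_S$. Each of these contains at most $e^D$ of the student's candidates, again by Theorem 2. By maximality, some candidate is within $\varepsilon_S$ of $F$. Lemma 4 gives $\|\hat F-F\|_1\le17\varepsilon_S$ with probability at least $1-1/n$. Hence $\mathcal E(\hat P)\le34\varepsilon_S+4/n$, which together with (8) proves (1).

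**Part (b): lower bounds.** Put $h=\lfloor M/3\rfloor\ge M/5$ and $K=3h$. Both families below have the uniform stationary law on $K$ items.

*Vertex-disjoint triangles.* Split the items into $h$ oriented triangles, and let $\sigma\in\{\pm1\}^h$. At each step, with probability $1/2$, restart at a uniform item. Otherwise, move within the current triangle $g$, forward with probability $(1+\varepsilon\sigma_g)/2$ and backward with the remaining probability. Flipping one sign changes six entries of the flow by $\varepsilon/(6h)$ each. Different signs affect different entries, so the separation in Lemma 5 holds with $d=h$.

Condition on the restart times and on the triangle of each segment between restarts. These variables have a law that does not depend on $\sigma$. Given them, the segments are independent stationary walks on triangles. Reversing a segment changes the sign of its drift and preserves its counts. Thus the law of $\mathbf R$ does not depend on $\sigma$.

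Let $\mathbb Q$ be the product of this common law and the law of the ordered sample at $\varepsilon=0$. The likelihood ratio of one ordered pair lies in $[1-\varepsilon,1+\varepsilon]$, so $\mathrm{KL}(\mathbb P_\sigma\|\mathbb Q)\le n\varepsilon^2$. Lemma 5 with $\varepsilon=\min\{1,\sqrt{h/(8n)}\}$ gives

$$\mathcal E^*\ge c\min\{1,\sqrt{M/n}\}.\tag{9}$$

For a graph-only predictor, omit the ordered sample and take $\varepsilon=1$. This gives the bound $1/8$.

*Edge-disjoint triangles.* Label the items by $\mathbb Z_h\times\{0,1,2\}$. For $(x,y)\in\mathbb Z_h^2$, consider the triangle

$$(x,0)\to(y,1)\to(x+y,2)\to(x,0).$$

These $d=h^2$ triangles are edge-disjoint. Let $a^\sigma$ equal $\sigma_{xy}$ on the three arcs of this triangle, $-\sigma_{xy}$ on their reverses, and zero on pairs that lie in no triangle. It is antisymmetric with zero row sums. Set $P^\sigma_{ij}=(1+\varepsilon a^\sigma_{ij})/K$. Flipping one sign changes six entries of the flow by $2\varepsilon/K^2$ each, so the separation in Lemma 5 holds.

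For uniform $\sigma$, each of the six nonzero blocks of $a^\sigma$ is an $h\times h$ matrix of independent signs. Such a matrix has operator norm at most $C(\sqrt h+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Hence $\mathbb E_\sigma\lambda^2\le C/M$ in Lemma 6. Let $\mathbb Q$ be the law of all data at $\varepsilon=0$. For $\varepsilon\le1/120$,

$$\mathbb E_\sigma\mathrm{KL}(\mathbb P_\sigma\|\mathbb Q)\le n\varepsilon^2+C\varepsilon^4\sum_u\Big(\frac1M+\frac1{\ell_u}\Big)\le n\varepsilon^2+C\varepsilon^4N_+.$$

This is at most $h^2/8$ when $\varepsilon$ is a small constant multiple of the minimum below. Lemma 5 gives

$$\mathcal E^*\ge c\min\{1,\ M/\sqrt n,\ (M^2/N_+)^{1/4}\}.\tag{10}$$

Averaging (9) and (10) proves (2).

In this second family, $S$ is uniform for all $\sigma$ and $\varepsilon$. If every $\ell_u\le2$, the graph therefore contributes nothing to the divergence, and the third term in (10) can be dropped.

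**Part (c): output matching.** Fix one matrix $a=a^\sigma$ from the second family, and let $P^\pm_{ij}=(1\pm a_{ij}/2)/K$. These chains are time reversals of each other, so $(\mathbf R,(n_i)_i)$ has the same law under both. Condition on its value.

Fix $(i,j)$ with $a_{ij}\ne0$, and let $e^\pm$ be the conditional mean of $|\hat P_{ij}-P^\pm_{ij}|$ under $P^\pm$. Jensen's inequality gives $e^\pm\ge\alpha_i|\hat P^G_{ij}-P^\pm_{ij}|$, so

$$e^++e^-\ge\alpha_i/K.\tag{11}$$

If $n_i\ge1$, then $Y=n_{ij}-n_iP^+_{ij}$ is a centered binomial variable under $P^+$. Its variance $v$ is at least $n_i/(4K)$, and $\mathbb EY^4\le v+3v^2$. Hölder's inequality gives $\mathbb E|Y|\ge v/\sqrt{1+3v}$. Also $\mathbb E|Y-t|\ge\frac12\mathbb E|Y|$ for every constant $t$. Hence

$$e^+\ge\frac{1-\alpha_i}{2n_i}\,\mathbb E|Y|\ge\frac{c(1-\alpha_i)}K\min\{1,\sqrt{K/n_i}\}.\tag{12}$$

Together, (11) and (12) give $e^++e^-\ge(c/K)\min\{1,\sqrt{K/n_i}\}$. When $n_i=0$, this follows from (11) alone. Every row has $2K/3$ entries with $a_{ij}\ne0$, and at least half of the rows have $n_i\le2n/K$. Summing with weights $\pi_i=1/K$ and removing the conditioning shows that one of the two chains has error at least $c\min\{1,M/\sqrt n\}$. □

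### B.4 Proofs of Corollaries 1–3

**Corollary 1.** We have $n\kappa^*=n+M\min\{n,\sqrt N\}$ and

$$\frac{M}{\sqrt{M\min\{n,\sqrt N\}}}=\max\big\{\sqrt{M/n},\ (M^2/N)^{1/4}\big\}.$$

So $\rho$ is within a universal factor of $\min\{1,M/\sqrt n,\sqrt{M/n}+(M^2/N)^{1/4}\}$. Apply (1) with $N_-\ge\gamma N$ and (2) with $N_+\le N$. □

**Corollary 2.** For sufficiency, discard surplus ordered pairs so that $\Lambda=O(\log(M/\varepsilon))$, and apply (1). The two necessary conditions follow from (9) and (10). □

**Corollary 3.** The hypotheses give $N_+\le n^2/M^2$, so $(M^2/N_+)^{1/4}\ge M/\sqrt n$. Apply (10). □
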